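# Training Explainable Neural Networks with Guarantees: Softmax Saturation as Forward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

SparXnet, introduced by Ledent and Liu, selects input features with a softmax layer and applies a learned one-dimensional function to each. Its predictions are explainable only if training makes every active softmax row nearly one-hot. The existing theory concerns the empirical risk minimizer and does not say whether this happens. We determine what gradient flow does when all parameters are trained jointly, at a fixed temperature and with weight decay toward initialization. For spline subnetworks and any bounded distribution without a dominant principal component, training in high dimension performs an explicit forward selection. Rows saturate one at a time, and between selections the network approximates the best regularized additive model on the selected features. The required sample size is logarithmic in the number of features. For independent features and a sparse additive target whose effects have nonzero linear correlation, we prove exact feature recovery with smooth subnetworks of any depth, and with polynomial dependence on the remaining parameters. We also show that saturation can persist for exponential time even when an unsaturated network predicts better, and that it can fail without weight decay.

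## 1 Introduction

Neural networks are increasingly used for decisions that must be justified, such as diagnoses and loan approvals. In these applications, a model that uses a few named features, each through a curve that can be plotted, has a clear advantage over a black box.

Ledent and Liu (2025) proposed such a model. Their SparXnet computes

$$F(x)=\beta+\sum_{k=1}^K f_k\big(\langle W^k,x\rangle\big),\qquad W^k=\operatorname{softmax}(w^k/\tau),\tag{1}$$

where we have absorbed the output weights into the functions $f_k$. Each summand is called a pathway. If every $W^k$ is close to a coordinate vector, then $F$ is an additive model on at most $K$ features. They prove that empirical risk minimization over this class needs only polylogarithmically many samples in the number $d$ of features.

That guarantee leaves the explanation unaccounted for. Nothing in the class forces $W^k$ to be one-hot, and the objective is nonconvex. Ledent and Liu observe that training usually saturates the softmax and finds relevant features. They also report that saturation sometimes fails, and suggest temperature tuning as a subject for future work.

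In this paper, we prove that training produces saturation, and we identify the features that it selects. In high dimension every softmax weight starts near $1/d$, so a pathway waits a long time before any feature stands out. The first feature to do so takes over the row in a vanishing fraction of that time. Weight decay then locks the choice, because a subnetwork needs larger weights to read a diluted input. Thus many irrelevant features help to make the trained network interpretable.

We make four contributions.

- **We describe the training trajectory.** For dependent features and arbitrary labels, joint gradient flow with spline subnetworks follows a forward selection procedure. Outside short transitions, every pathway is saturated or idle (Theorem 1).
- **We prove exact recovery.** For independent features, training assigns one pathway to each true feature with a nonzero linear effect, and none to any other feature. This holds for deep nonconvex subnetworks (Theorem 2).
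- **We bound the risk of the trained network**, with no incoherence or restricted eigenvalue assumption (Corollary 3).
- **We establish limits.** Training can miss symmetric effects, and can remain far from the best SparXnet for time exponential in $d$. Without weight decay it need not saturate at all.

Section 2 reviews earlier work and Section 3 defines the training procedure. Section 4 states the guarantees, Section 5 applies them to examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Works

Neural additive models (Agarwal et al., 2021) assign one subnetwork to each feature. Sparse additive models can be estimated with logarithmic dependence on $d$ by convex penalties (Ravikumar et al., 2009) or by screening (Fan et al., 2011). We do not improve on these dedicated estimators. Our question is what end-to-end training finds. Softmax selection layers also appear in concrete autoencoders (Balın et al., 2019). Yasuda et al. (2023) relate a regularized linear version of their attention-based selector to orthogonal matching pursuit. Their algorithm selects features sequentially by design, and their analysis concerns minimizers. Here the sequential behavior arises from a single joint flow.

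The tendency of gradient methods to concentrate a softmax is known from policy gradients (Mei et al., 2020) and from token selection in attention (Tarzanagh et al., 2023; Wang et al., 2024). These works do not treat several softmax rows that feed trained nonlinear functions and compete for one residual.

The closest results concern incremental learning. Berthier (2023) and Pesme and Flammarion (2023) describe the saddle-to-saddle limit of diagonal linear networks. In that limit a coordinate activates when its accumulated correlation with the residual reaches a threshold, as in the inverse scale space flow (Osher et al., 2016). Our selection rule has the same form. It differs in that selections lock and are followed by a nonlinear refit. For nonlinear networks, stagewise descriptions have been obtained under assumptions on the trajectory (Boix-Adserà et al., 2023), as an ansatz (Kunin et al., 2025), and for orthogonal inputs (Boursier et al., 2022). Gradient guarantees for sums of ridge functions use Gaussian inputs and polynomially many samples in $d$ (Oko et al., 2024; Ren et al., 2025). Liu (2025) recovers general ridge directions, but from queries. Our hypotheses concern only the data and the hyperparameters, and our sample size is logarithmic in $d$. The locking argument uses a scaling symmetry in the spirit of the balancedness identities of Du et al. (2018).

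## 3 Methodology

**Data.** We observe $N$ independent copies $(x^n,y^n)$ of $(X,Y)$, where

$$X\in[-1,1]^d,\qquad \|\mathbb E XX^\top\|_{\rm op}\le\Lambda,\qquad \Lambda\ge1 .$$

The loss $\ell(\cdot,y)$ is nonnegative and twice differentiable, with $0\le\ell''\le1$ and $\ell(0,y)\le1$. This covers the logistic loss and the square loss $\frac12(\cdot-y)^2$ with $|y|\le1$. We write $\mathcal R(F)=\mathbb E\,\ell(F(X),Y)$.

**Subnetworks.** Each pathway starts as a linear function of small slope $a>0$, with alternating signs:

$$f_k(z)=\alpha_k a z+h_k(z),\qquad \alpha_k=(-1)^{k+1}.$$

The trainable part $h=h_k$ has parameters $(b,\vartheta)$, initialized at zero. We allow two types.

*Network type.* Here $h(z)=\psi(zb,\vartheta)-\psi(0,\vartheta)$, where $\psi(p,\vartheta)=p_0+\phi(p_1,\dots,p_m,\vartheta)$ and $\phi$ is any $C^2$ function. This includes every smooth feed-forward network with a linear skip connection, normalized to vanish at zero. The vector $b$ holds the input weights, and $\vartheta$ is the displacement of the other parameters from their initial values. Given the weight decay $\lambda$, let $L\ge1$ bound $\|\nabla_p\psi\|$ for $\|p\|,\|\vartheta\|\le2/\sqrt\lambda$.

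*Spline type.* Here $\vartheta$ is absent and $b=h$ lies in the Hilbert space $\mathcal H$ of functions on $[-1,1]$ with $h(0)=0$ and

$$\|h\|^2=h'(0)^2+h''(0)^2+\int_{-1}^1 h'''(z)^2\,dz<\infty .$$

Equivalently, $h$ is a quadratic plus an infinitely wide layer of squared ReLU units with trained output weights. We set $b_0=h'(0)$ and $L=2$.

**Training.** For $0<\lambda\le1$, all parameters follow the gradient flow of

$$J=\frac1N\sum_{n=1}^N\ell(F(x^n),y^n)+\frac\lambda2\Big(\beta^2+\sum_k\big(\|b_k\|^2+\|\vartheta_k\|^2\big)\Big).$$

The temperature is constant and the logits are not penalized. Put $q^k_u=\exp(-w^k_u/\tau)$. We initialize $\beta=0$ and draw the $q^k_u(0)$ independently and uniformly from $[1,2]$. Every softmax weight therefore starts within a factor two of $1/d$. We measure training time $t$ through

$$\sigma=t/T,\qquad T=(\log 2)\,d\tau^2/a .$$

**The selection race.** For a list of features $S=(j_1,\dots,j_i)$, with repetitions allowed, and $\Theta=(\beta,h_1,\dots,h_i)\in\mathbb R\times\mathcal H^i$, put

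$$F_\Theta(x)=\beta+\sum_{l\le i}h_l(x_{j_l}),\qquad J_S(\Theta)=\mathcal R(F_\Theta)+\frac\lambda2\|\Theta\|^2 .$$

Let $\Theta^S=(\beta^S,h^S_1,\dots,h^S_i)$ be the unique minimizer and $F_S$ its predictor. Define the residual and its correlations by

$$r_S=-\ell'(F_S(X),Y),\qquad \gamma_u(S)=\mathbb E[r_SX_u].\tag{2}$$

The race starts with an empty list, with all pathways free, and with scores $\Xi=0\in\mathbb R^d$.

1. The scores accumulate residual correlation: $d\Xi/d\sigma=\gamma(S)$.
2. When $\alpha_k\Xi_u$ reaches $q^k_u(0)$ for a free pathway $k$, that pathway permanently *selects* $u$, and $u$ is appended to $S$.

Ties are processed in lexicographic order. We denote the selection times by $\sigma_i$, the selected pairs by $(k_i,j_i)$, the list after $i$ selections by $S_i$, and the current list by $S(\sigma)$. The race depends on the distribution and the initialization, but not on the sample.

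## 4 Theoretical Analysis

Fix a horizon $H\ge1$ and $\delta\in(0,1)$, and put $P=2KL\Lambda H/(\lambda\delta)$. The letter $C$ denotes a sufficiently large absolute constant. We work in the regime

$$d\ge a^{-4},\qquad d\tau^2\ge a^{-5},\qquad N\ge a^{-8}+a^{-2}\log d .\tag{3}$$

Call pathway $k$ *saturated on $j$* if $W^k_j\ge1-d^{-1/2}$. Call it *idle* if $\max_uW^k_u\le2d^{-1/2}$ and $\|f_k\|_\infty\le2a$.

**Theorem 1.** *Use spline subnetworks. Let $\epsilon\in(0,1)$ and $a\le P^{-CK}\epsilon$, and assume (3). With probability at least $1-\delta$ over the sample and the initialization, the following holds at every $\sigma\in[\epsilon,H]$ whose distance from all selection times is at least $\epsilon$.*

1. *If $\sigma_i<\sigma$, pathway $k_i$ is saturated on $j_i$, and $\|f_{k_i}-h_i^{S(\sigma)}\|_\infty\le\epsilon$.*
2. *Every other pathway is idle.*
3. *The network satisfies $|F-F_{S(\sigma)}|\le\epsilon$ on $[-1,1]^d$.*

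For independent features, the exponential dependence on $K$ disappears and the subnetworks may be nonconvex.

**Theorem 2.** *Use the square loss and subnetworks of either type. Suppose the features are centered and pairwise independent, so that we may take $\Lambda=1$. Suppose that $|Y|\le1$ and*

$$\mathbb E[Y\mid X]=\beta^*+\sum_{j\in S^*}g_j(X_j),\qquad |\mathbb E[YX_j]|\ge\gamma_*>0\quad(j\in S^*),$$

*with $S^*$ nonempty. Let $K\ge2|S^*|$, $H\ge3/\gamma_*$, $\sqrt\lambda\le\delta/(512K^2H^3)$ and $a\le P^{-C}$, and assume (3). With probability at least $1-\delta$, at every $\sigma\in[3/\gamma_*,H]$, exactly one pathway $k(j)$ is saturated on each $j\in S^*$, and all other pathways are idle.*

*If the subnetworks are splines and the $g_j$ are $1$-Lipschitz, then on the same event and at the same times,*

$$\sum_{j\in S^*}\operatorname{Var}\big(f_{k(j)}(X_j)-g_j(X_j)\big)\le C|S^*|^2\lambda^{1/3}.$$

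Thus $\operatorname{poly}(K,L,1/\gamma_*,1/\delta)\log d$ samples suffice for exact feature recovery. The correlation $\mathbb E[YX_j]$ is nonzero whenever $g_j$ is monotone and $g_j(X_j)$ is not constant.

Theorem 1 also gives a prediction guarantee without a model for the labels.

**Corollary 3.** *In Theorem 1, let $K$ be even and at least $2^{14}\Lambda^2H^6/\delta^2$. With probability at least $1-2\delta$, at all times covered by that theorem and for all $(v_0,v)\in\mathbb R\times\mathbb R^d$,*

$$\mathcal R(F)\le\mathcal R(v_0+\langle v,\cdot\rangle)+\frac{2\|v\|_1}{\sigma}+\frac{\lambda v_0^2}{2}+2\epsilon .$$

To compare with nonlinear models, encode each raw feature by $R$ centered ramps, one for each cell of a uniform partition of $[-1,1]$. Any additive model whose Lipschitz constants sum to $B$ is within $B/R$ of an affine function of the ramps with $\|v\|_1\le2B$, by linear interpolation. Applied to the encoded inputs, Corollary 3 therefore compares the trained network with every saturated Lipschitz SparXnet, of any width.

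Once all pathways are in use, the outcome is very long-lived.

**Corollary 4.** *On the event of Theorem 1, suppose all $K$ pathways select before time $H-\epsilon$, and $\|h_i^{S_K}\|\ge\sqrt\epsilon$ for every $i$. Then the conclusions of the theorem remain valid for $H\le\sigma\le\exp(a^2d)$.*

Two aspects of these results deserve comment.

- **No annealing is needed.** For fixed $a$, every temperature above a constant multiple of $d^{-1/2}$ gives the same selections. Temperature only sets the time scale.
- **Only an upper eigenvalue bound is used.** Theorem 1 permits duplicated or functionally dependent features. Appending zero columns increases $d$ without changing $\Lambda$, so it applies to every distribution on the cube after sufficient padding.

## 5 Synthetic Examples

The following examples are analytical and use the square loss.

**A symmetric effect is missed.** Suppose the features are independent and the regression function is additive. If $X_j$ is symmetric and $g_j$ is even, then $\gamma_j(S)=0$ for every list not containing $j$. The race never selects $j$, however large its effect. By Theorem 1, neither does training up to time $H$. So the correlation hypothesis of Theorem 2 cannot simply be dropped.

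**Training need not find the best SparXnet.** Let the features be independent uniform signs, let $Y=\max(0,(X_1+X_2)/2)$, and take $K=1$. Weights approaching $(\frac12,\frac12,0,\dots,0)$ with $f(z)=(z+z^2)/2$ give risk tending to zero.

However, $\gamma(\emptyset)=(\frac14,\frac14,0,\dots,0)$, so the race selects some $j\in\{1,2\}$ by time $8$. The fitted component satisfies $\lambda h'(0)=\frac14-\mathbb E[h(X_j)X_j]$, whence $\|h\|\ge1/12$. Every function of a single feature has risk at least $1/16$. Taking $H=10$ and $\epsilon=1/144$, Corollary 4 shows that the trained network has risk above $1/25$ for $10\le\sigma\le\exp(a^2d)$. A bound for the empirical risk minimizer therefore need not describe the trained model.

**Saturation can fail without weight decay.**

**Proposition 5.** *Take $\lambda=0$, $K=1$, $\phi=0$, $a\le1$, and the sample $\{(e_1,1),(-e_1,-1)\}$. If $d>1+2\exp(4/\tau^2)$, then $W^1_1<1/2$ at all times.*

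## 6 Conclusion

In high dimension, gradient flow with weight decay turns SparXnet into a forward selection method for additive models. This yields saturation, feature recovery and a risk bound for the trained network, with logarithmically many samples in $d$.

The analysis has limitations. It treats continuous time and a specific small initialization, and its constants do not reach the low-dimensional experiments of Ledent and Liu. Theorem 1 requires spline subnetworks and depends exponentially on $K$. For nonconvex subnetworks we recover the features, but do not prove recovery of their shapes.

## References

- Agarwal, R., et al. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.
- Balın, M. F., Abid, A., and Zou, J. (2019). Concrete autoencoders: Differentiable feature selection and reconstruction. *ICML*.
- Berthier, R. (2023). Incremental learning in diagonal linear networks. *JMLR*.
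- Boix-Adserà, E., Littwin, E., Abbe, E., Bengio, S., and Susskind, J. (2023). Transformers learn through gradual rank increase. *NeurIPS*.
- Boursier, E., Pillaud-Vivien, L., and Flammarion, N. (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.
- Du, S., Hu, W., and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Fan, J., Feng, Y., and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *JASA*.
- Kunin, D., et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*.
- Ledent, A., and Liu, P. (2025). Explainable neural networks with guarantees: A sparse estimation approach. arXiv:2501.02010.
- Liu, A. (2025). Provably extracting the features from a general superposition. arXiv:2512.15987.
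- Mei, J., et al. (2020). Escaping the gravitational pull of softmax. *NeurIPS*.
- Oko, K., Song, Y., Suzuki, T., and Wu, D. (2024). Learning sum of diverse features. *COLT*.
- Osher, S., Ruan, F., Xiong, J., Yao, Y., and Yin, W. (2016). Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*.
- Pesme, S., and Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Ravikumar, P., Lafferty, J., Liu, H., and Wasserman, L. (2009). Sparse additive models. *JRSS B*.
- Ren, Y., Nichani, E., Wu, D., and Lee, J. (2025). Emergence and scaling laws in SGD learning of shallow neural networks. *NeurIPS*.
- Tarzanagh, D. A., Li, Y., Zhang, X., and Oymak, S. (2023). Max-margin token selection in attention mechanism. *NeurIPS*.
- Wang, Z., Wei, S., Hsu, D., and Lee, J. (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. *ICML*.
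- Yasuda, T., et al. (2023). Sequential attention for feature selection. *ICLR*.

## A Missing proofs

### A.1 Proof of the main theorems

We prove Theorems 1 and 2 together and call their settings Case 1 and Case 2. The notation $O(\xi)$ means a quantity of size at most $P^c\xi$, where $c$ is absolute and does not depend on $C$.

For vectors indexed by the sample, write $\langle p,\tilde p\rangle_N=\frac1N\sum_np_n\tilde p_n$, with norm $\|\cdot\|_N$. Products and functions of such vectors are taken entrywise. Let $x_u$ be the $u$th data column, let $r_n=-\ell'(F(x^n),y^n)$, and put $\hat\gamma_u=\langle r,x_u\rangle_N$. When discussing one pathway we drop $k$ and write $z=\sum_uW_ux_u$. Dots denote derivatives in $t$. Primes on $q$ and $\Phi$ denote derivatives in $\sigma$.

Let $V$ be the norm of $(\dot\beta,(\dot b_k,\dot\vartheta_k)_k)$. Since $Ka\le1/2$, we have $J\le2$ initially. The gradient is locally Lipschitz, and $-\dot J$ is the squared speed of the flow. Hence the flow exists for all time, and

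$$\|r\|_N\le2,\qquad |\beta|,\|b_k\|,\|\vartheta_k\|\le\frac2{\sqrt\lambda},\qquad \int_\sigma^{\sigma+\rho}V\le\sqrt{\frac{2\rho}{T}}\le2a^3\sqrt\rho .\tag{4}$$

Put $\mathcal E=a+V/a$, so that $\int_0^H\mathcal E=O(a)$.

The logits obey $\dot w_u=\tau^{-1}W_u\langle r,f'(z)(x_u-z)\rangle_N$. With $Z=\sum_u1/q_u$ we have $W_u=1/(Zq_u)$, and therefore

$$q_u'=-\frac ma\,\langle r,f'(z)(x_u-z)\rangle_N,\qquad m=\frac{d\log2}{Z}.\tag{5}$$

The last inequality of the next lemma is the source of locking.

**Lemma 6.** *For either type of subnetwork,*

$$|h'|\le L\|b\|,\qquad \|\dot b+\lambda b\|\le2L\|z\|_N,\qquad \dot b_0+\lambda b_0=\langle r,z\rangle_N .\tag{6}$$

*If $z=sx_j+\tilde e$ with $0<s\le1$, then*

$$\langle r,x_jh'(z)\rangle_N\ge\lambda\|b\|^2-O(V+\|\tilde e\|_N).\tag{7}$$

*Proof.* Put $\xi=V+\|\tilde e\|_N$. For (7), it suffices to find $p$ such that

$$\|\lambda b-p\|=O(\xi),\qquad \langle r,x_jh'(z)\rangle_N\ge\|p\|^2/\lambda-O(\xi),$$

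because $\|p\|^2\ge\lambda^2\|b\|^2-2\lambda\|b\|\,\|\lambda b-p\|$.

For networks, let $G(z)=\nabla_p\psi(zb,\vartheta)$. Then $h'(z)=\langle b,G(z)\rangle$ and $\nabla_bh(z)=zG(z)$, with $G_0=1$. This gives (6). Put $\pi=\frac1N\sum_nr_nx^n_jG(z_n)$ and $p=s\pi$. The equation for $\dot b$ gives $\lambda b-p=O(\xi)$. Since $\|\pi\|\le2L$,

$$\langle r,x_jh'(z)\rangle_N=\langle b,\pi\rangle=s\|\pi\|^2/\lambda+O(\xi)\ge\|p\|^2/\lambda-O(\xi).$$

For splines, Taylor's formula gives $|h'|,|h''|\le2\|h\|$. Thus the element $R_z\in\mathcal H$ representing evaluation at $z$ is $2$-Lipschitz in $z$, and $R_0=0$. The flow is $\dot h+\lambda h=\frac1N\sum_nr_nR_{z_n}$, and the inner product of $h$ with the identity function is $h'(0)$. This gives (6).

Put $p=\frac1N\sum_nr_nR_{sx^n_j}$. Then $\lambda h-p=O(\xi)$, so

$$\langle r,x_jh'(z)\rangle_N=\lambda^{-1}\langle r,x_jp'(sx_j)\rangle_N+O(\xi).$$

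The definition of the norm gives $\|p(\rho\,\cdot)\|\le\rho\|p\|$ for $0<\rho\le1$. Consequently

$$s\,\langle r,x_jp'(sx_j)\rangle_N=\lim_{\rho\uparrow1}\frac{\langle p,\,p-p(\rho\,\cdot)\rangle}{1-\rho}\ge\|p\|^2 .$$

As $s\le1$, this finishes the proof. ∎

In Case 2, we run the race with the simpler rates

$$\gamma_u(S)=\mathbb E[YX_u]\,\mathbf 1_{u\notin S}$$

in place of (2). In both cases $\|\gamma(S)\|_\infty\le2$ and $\|\gamma(S)\|_2^2\le2\Lambda$. In Case 1 this follows from $\mathbb E r_S^2\le2J_S(0)\le2$.

From now on we count only selections up to time $H$, and call their pairs $(k_i,j_i)$ *winning*. Define

$$Q^k_u(\sigma)=q^k_u(0)-\alpha_k\Xi_u(\sigma),\qquad \eta=\frac{\delta}{32K^2\Lambda H^2},\qquad \kappa=\frac\eta H .$$

**Lemma 7.** *With probability at least $1-\delta/2$, every non-winning pair satisfies $Q^k_u\ge\eta$ up to the selection time of $k$, or up to $H$ if $k$ stays free. On the same event, with $\sigma_0=0$,*

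$$\sigma_i-\sigma_{i-1}\ge\eta/2,\qquad \alpha_{k_i}\gamma_{j_i}(S_{i-1})\ge\kappa,$$

$$\kappa(\sigma_i-\sigma)\le Q^{k_i}_{j_i}(\sigma)\le2(\sigma_i-\sigma)\qquad(0\le\sigma\le\sigma_i).$$

*Proof.* Call $(k,u)$ bad if $Q^k_u<\eta$ when another pair is selected, with $k$ free just before that selection, or if $Q^k_u(H)<\eta$ and $k$ stays free.

Consider the race in which $(k,u)$ is barred from being selected. It is independent of $q^k_u(0)$ and agrees with the original race until the latter selects $(k,u)$. Such a selection requires $|\Xi_u|\ge1$. Hence the event $B_u=\{\max_{[0,H]}|\Xi_u|\ge1/2\}$ is the same in both races.

If $(k,u)$ is bad, then $B_u$ holds and $q^k_u(0)$ lies in one of at most $K+1$ intervals of length $\eta$ determined by the barred race. This has probability at most $(K+1)\eta\,\mathbb P(B_u)$. Moreover,

$$\sum_u\mathbf 1_{B_u}\le4H\int_0^H\|\gamma(S(\sigma))\|_2^2\,d\sigma\le8\Lambda H^2 .\tag{8}$$

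A bad pair therefore exists with probability at most $8K(K+1)\Lambda H^2\eta\le\delta/2$.

Suppose there is none. Each $Q^k_u$ starts at $1$ or above and is affine between selections, with slope at most $2$ in absolute value. This proves the first claim. The $i$th winning pair has $Q\ge\eta$ on $[0,\sigma_{i-1}]$ and then falls linearly to zero within time $H$. This proves the others. ∎

Let $\hat\Sigma$ be the empirical second moment matrix, and let $\hat J_S$ be the empirical version of $J_S$.

**Lemma 8.** *With probability at least $1-\delta/2$, the following hold.*

1. *$\|\hat\Sigma\|_{\rm op}=O(a^4d)$, and $\sum_u1/q^k_u(0)=d\log2+O(ad)$ for every $k$.*
2. *$\|\nabla\hat J_{S_i}(\Theta^{S_i})\|=O(a)$ for every $i\geq 0$. In Case 1, also $\max_u|\langle r_{S_i},x_u\rangle_N-\gamma_u(S_i)|=O(a)$.*
3. *In Case 2, uniformly in $u$, we have $\langle1,x_u\rangle_N=O(a)$ and $\langle y,x_u\rangle_N=\mathbb E[YX_u]+O(a)$. Also $\langle h(x_j),x_u\rangle_N=O(a)\operatorname{Lip}(h)$ for all $j\in S^*$, $u\ne j$ and Lipschitz $h$ with $h(0)=0$.*

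*Proof.* There are $O(1)$ quantities, so by Markov's inequality it suffices to bound their expectations.

For item 1, use $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F\le d/\sqrt N$, together with $\mathbb E[1/q^k_u(0)]=\log2$ and independence.

For item 2, condition on the initialization, which fixes the lists. Each gradient is an average of $N$ independent centered vectors of norm $O(1)$. The maximum is controlled by Lemma 10(a), since $|r_{S_i}|=O(1)$.

The first two bounds of item 3 also follow from Lemma 10(a). For the last, write $h(x)=\int_{-1}^1h'(v)\chi_v(x)\,dv$, where $\chi_v(x)=\mathbf 1_{0<v\le x}-\mathbf 1_{x\le v<0}$. The variables $\chi_v(X_j)X_u$ are centered, so

$$\mathbb E\int_{-1}^1\max_{u\ne j}|\langle\chi_v(x_j),x_u\rangle_N|\,dv\le2\sqrt{2\log(2d)/N}=O(a).\qquad∎$$

We work on the events of Lemmas 7 and 8. For the $i$th winning pair, define

$$\Phi_i=\frac1{d^2q}-q,\qquad q=q^{k_i}_{j_i}.$$

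This coordinate will follow the pathway through waiting, transition and saturation. Call pathway $k_i$ *low* if $\Phi_i\le-a^2$, and *high* if $\Phi_i\ge a^2$. A pathway that never selects is always called low. For each pathway, let $\bar Z$ be the sum of $1/q_u$ over its non-winning pairs.

Let $A=P^{c_1}$ and $M=32/\kappa$. Put $\omega_i=A^ia$ in Case 1 and $\omega_i=Aa$ in Case 2. Define the transition windows

$$I_i=(\sigma_i-\omega_i,\ \sigma_i+M\omega_i).$$

The implicit exponents below do not depend on $c_1$. We take $c_1$ large compared with them, and then take $C$ large enough that $Aa\le1$ and $\sum_i|I_i|\le\eta/100$. In particular the windows are disjoint and begin after time zero.

**Proposition 9.** *Throughout $[0,H]$:*

- *(a) every non-winning pair has $q^k_u\ge\eta/2$;*
- *(b) every pathway has $d/2\le\bar Z\le d$;*
- *(c) pathway $k_i$ is low for $\sigma\le\sigma_i-\omega_i$, and high for $\sigma\ge\sigma_i+M\omega_i$.*

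*Proof.* Assume (a)–(c) hold on $[0,\sigma^*)$, where $0\le\sigma^*\le H$. By continuity, it suffices to show that every inequality in force at $\sigma^*$ is strict there. All estimates below refer to times before $\sigma^*$.

**Step 1: low and high pathways.** Let $s$ be a pathway's weight on its winning feature $j$, with $s=0$ if there is none. Then

$$z=sx_j+(1-s)e,\qquad e=\sum_{u\text{ non-winning}}\frac{x_u}{\bar Zq_u}.$$

The coefficients of $e$ are at most $4/(d\eta)$. Lemma 8 gives $\|e\|_N=O(a^2)$. By (5), we always have $m\le2$ and $|q'_u|=O(m/a)$.

For a low pathway, $s\le2/(da^2)\le2a^2$, so $\|z\|_N=O(a^2)$. Then (6) gives $\|b\|=O(a^2+V)$, and (5) becomes

$$q_u'=-m\,\alpha\hat\gamma_u+O(\mathcal E).\tag{9}$$

For a high pathway, $Z\ge1/q_j\ge d^2\Phi$. Together with (6), this gives

$$\max(1-s,\,m)\le\frac1{d\Phi}\le a^2,\qquad |q_u'|=O(a),\qquad |\hat\gamma_j|\le\lambda\|b\|+O(\mathcal E).\tag{10}$$

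**Step 2: the residual.** Suppose exactly $i$ windows have ended. Let $\nu=\|b_{k_{i+1}}\|$ if $\sigma\in I_{i+1}$, and $\nu=0$ otherwise. The output of every low pathway has empirical norm $O(a^2)$.

For splines, let $\Theta=(\beta,h_{k_1},\dots,h_{k_i})$. Step 1 gives $\|F-F_\Theta\|_N=O(a+\nu)$. Since $\ell'$ and $z\mapsto R_z$ are Lipschitz,

$$\dot\Theta=-\nabla\hat J_{S_i}(\Theta)+O(a+\nu).\tag{11}$$

Strong convexity and Lemma 8 give $\|\Theta-\Theta^{S_i}\|=O(a+\nu+V)$. Hence, in Case 1,

$$\max_u|\hat\gamma_u-\gamma_u(S_i)|=O(\mathcal E+\nu).\tag{12}$$

In Case 2, the network equals $\beta+\sum_lh_{k_l}(s_lx_{j_l})$ up to $O(a)$ in empirical norm, where $l$ ranges over the windows that have begun. The $j_l$ are distinct elements of $S^*$, because winning rates are nonzero by Lemma 7. For $u\notin S_i$, Lemma 8 therefore gives

$$|\hat\gamma_u-\gamma_u(S_i)|=O\big(a+\nu\mathbf 1_{u=j_{i+1}}\big).\tag{13}$$

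For $u\in S_i$ the rate is zero, and (4) and (10) give $|\hat\gamma_u|\le2\sqrt\lambda+O(\mathcal E)$.

Now define $E_u(\sigma)=\int_0^\sigma|\hat\gamma_u-\gamma_u(S(\cdot))|$. The integrand is at most $4$. In Case 1, $E_u$ is at most $O(a)$ plus four times the total length of the windows that have begun. In Case 2, $E_u=O(a)$ until the window selecting $u$, if any. After that window $I_l$ begins, $E_u\le O(a)+4|I_l|+2\sqrt\lambda H$, where $2\sqrt\lambda H\le\eta/8$. By the choice of $A$, in both cases

$$E_u\le\eta/4\quad\text{for all }u,\qquad E_{j_i}(\sigma)\le\kappa\omega_i/4\quad\text{for }\sigma\le\sigma_i-\omega_i .\tag{14}$$

**Step 3: crossing and locking.** Consider pathway $k_i$, and put $j=j_i$ and $\zeta=\bar Z/d\in[\frac12,1]$. We have

$$x_j-z=(1-s)(x_j-e),\qquad m=\frac{(1-s)\log2}{\zeta},\qquad \frac1{dq_j}=\frac{s\zeta}{1-s}.$$

Substituting in (5) yields the exact identity $\Phi'=\mu D$, where

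$$\mu=\Big(\frac{(1-s)^2}{\zeta}+s^2\zeta\Big)\log2\in\Big[\frac14,2\Big],\qquad D=\frac1a\langle r,f'(z)(x_j-e)\rangle_N .$$

By (7),

$$D\ge\alpha\hat\gamma_j+\frac\lambda a\|b\|^2-O(\mathcal E).\tag{15}$$

Inside $I_i$, Lemma 7 and (12) or (13) give $\alpha\hat\gamma_j\ge\kappa-O(\|b\|+\mathcal E)$. Completing the square in $\|b\|$ shows that $D\ge\kappa-O(\mathcal E)$. Thus

$$\Phi_i'\ge\kappa/8-O(V/a)\qquad\text{on }I_i.\tag{16}$$

After $I_i$ the pathway is high. Using (10) in (15) and completing the square again gives

$$\Phi_i'\ge-O(\mathcal E)\qquad\text{after }I_i.\tag{17}$$

By (4), $\int_0^HV/a=O(a^2)$. So (16) implies that any two times with $|\Phi_i|<a^2$ are within $O(a^2)$ of each other. Since $|q_u'|=O(1/a)$, each $q_u$ moves by only $O(a)$ while its pathway is neither low nor high.

**Step 4: the normalizer.** Lemma 8 gives

$$\frac1d\sum_u|\hat\gamma_u|\le\frac{\|\hat\gamma\|_2}{\sqrt d}\le2\sqrt{\frac{\|\hat\Sigma\|_{\rm op}}d}=O(a^2).$$

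Combining this with (9), (10) and Step 3, we obtain $\frac1d\sum_u|q_u-q_u(0)|=O(a)$. By (a) and Lemma 8, $\bar Z=d\log2+O(ad)$. Thus (b) is strict, and $m=1+O(a)$ for low pathways.

Integrating (9) up to the start of a pathway's window, or throughout if it has none, now gives

$$|q^k_u-Q^k_u|\le E_u+O(a).\tag{18}$$

**Step 5: closing the argument.** From the start of $I_i$ onward, a non-winning coordinate of pathway $k_i$ moves by at most $3|I_i|+O(a)$. This follows from (9), (10) and Step 3. By Lemma 7, (14) and (18), every non-winning pair satisfies

$$q^k_u\ge\eta-\eta/4-3\eta/100-O(a)>2\eta/3 .$$

So (a) is strict.

For the $i$th winning pair and $\sigma\le\sigma_i-\omega_i$, the same estimates give $q\ge\kappa\omega_i/2\ge a$. Hence $\Phi_i<-a^2$. At the start of $I_i$ they also give $q\le3\omega_i$, so $\Phi_i\ge-3\omega_i$. By (16), $\Phi_i$ gains at least $4\omega_i-O(a^2)$ across the window. By (17), it loses at most $O(a)$ afterward. Thus

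$$\Phi_i\ge\omega_i/2\ge2a\qquad\text{for }\sigma\ge\sigma_i+M\omega_i,\tag{19}$$

and (c) is strict. ∎

**Proof of Theorem 1.** The choice of $a$ ensures $|I_i|+a\le\epsilon$. So every time under consideration lies outside the windows, and at least $a$ after time zero and after the end of any preceding window.

A high pathway has $1-s\le1/(da^2)\le d^{-1/2}$, so it is saturated. A pathway whose window has not begun, or which has none, has all weights at most $2/(da^2)\le2d^{-1/2}$. It has been low since time zero, so integrating (6) gives $\|b\|=O(a^2)$. Hence it is idle.

Between windows, (11) holds with $\nu=0$. Lemmas 8 and 10(c) give

$$\frac d{dt}\|\Theta-\Theta^{S_i}\|\le-\lambda\|\Theta-\Theta^{S_i}\|+O(a).$$

The distance starts at $O(1)$, and $e^{-\lambda aT}=O(a)$. Thus, after rescaled time $a$,

$$\|\Theta-\Theta^{S_i}\|=O(a).\tag{20}$$

The norm of $\mathcal H$ controls the uniform norm, and high pathways have $1-s\le a^2$. The errors in items 1 and 3 are therefore $O(a)$, which is at most $\epsilon$. ∎

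**Proof of Theorem 2.** The race of Case 2 selects only elements of $S^*$, each at most once. There are at least $|S^*|$ pathways of each sign, so each unselected $j\in S^*$ has a free pathway of the matching sign. Its score grows in absolute value at speed at least $\gamma_*$, and all thresholds are at most $2$. Hence every $j\in S^*$ is selected by time $2/\gamma_*$, and all windows end before $3/\gamma_*-a$. Saturation and idleness follow as above.

For splines, (20) holds as well. Normalize $g_j(0)=0$, so that $|\beta^*|\le1+|S^*|$. Extend $g_j$ to a $1$-Lipschitz function on $\mathbb R$, mollify it at scale $\rho=\lambda^{1/6}$, and subtract the value at zero. The result is within $2\rho$ of $g_j$, and its norm in $\mathcal H$ is at most an absolute constant times $\rho^{-2}$. Using these functions as competitors in $J_{S^*}$ gives, for an absolute constant $c$,

$$\mathbb E\big(F_{S^*}(X)-\mathbb E[Y\mid X]\big)^2\le c|S^*|^2\big(\rho^2+\lambda\rho^{-4}\big)=2c|S^*|^2\lambda^{1/3}.$$

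By pairwise independence, the left side is at least the sum of the variances of the component errors. Replacing the components of $F_{S^*}$ by the $f_{k(j)}$ adds $O(a)\le\lambda$. ∎

### A.2 Proofs of the remaining results

**Proof of Corollary 3.** Put $\gamma_0=\delta/(32\Lambda H^3)$. Call a selection fast if $|\gamma_{j_i}(S_{i-1})|\ge\gamma_0$, and slow otherwise. Ties have probability zero, by the proof of Lemma 7 with $\eta\to0$.

Adding the component $z\mapsto\gamma_j(S)z/2$ lowers the objective by at least $\gamma_j(S)^2/4$. Since $\min J_\emptyset\le1$, there are at most $4/\gamma_0^2\le K/4$ fast selections.

If $(k,u)$ is selected slowly, then $B_u$ holds and $q^k_u(0)$ is a value traversed by $\alpha_k\Xi_u$ at speed below $\gamma_0$ in the barred race. These values have measure at most $\gamma_0H$. By (8), the expected number of slow selections is at most $8K\Lambda H^3\gamma_0=K\delta/4$. So with probability at least $1-\delta$ there are fewer than $K/2$ selections in total. A free pathway of each sign then remains, which forces $\|\Xi\|_\infty\le2$ on $[0,H]$.

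Stationarity of $\Theta^S$ gives $\mathbb E r_S=\lambda\beta^S$ and $\mathbb E[r_SF_S]=\lambda\|\Theta^S\|^2$. By convexity,

$$\begin{aligned}\mathcal R(v_0+\langle v,\cdot\rangle)&\ge\mathcal R(F_S)+\lambda\|\Theta^S\|^2-\lambda v_0\beta^S-\langle v,\gamma(S)\rangle\\&\ge\min J_S-\lambda v_0^2/2-\langle v,\gamma(S)\rangle .\end{aligned}$$

The value $\min J_S$ does not increase along the race. Averaging over $[0,\sigma]$ therefore gives

$$\mathcal R(F_{S(\sigma)})\le\mathcal R(v_0+\langle v,\cdot\rangle)+\lambda v_0^2/2+\langle v,\Xi(\sigma)\rangle/\sigma .$$

The last term is at most $2\|v\|_1/\sigma$. Finally, Theorem 1 gives $|\mathcal R(F)-\mathcal R(F_{S(\sigma)})|\le\sqrt2\,\epsilon+\epsilon^2/2\le2\epsilon$. ∎

**Proof of Corollary 4.** Continue the argument of Proposition 9 beyond $H$, with all pathways high. While (a)–(c) hold, (11) and (20) persist, so $\|b_k\|\ge\sqrt\epsilon/2$ for every $k$. Since $\epsilon/a\ge P^{CK}$, inequality (15) gives $\Phi_i'\ge1-O(V/a)$. By (4) and (19),

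$$\Phi_i(H+\rho)\ge2a+\rho-O(a^2)\sqrt\rho\ge a+\rho/2 .$$

Thus (c) stays strict. By (5) and (10), each $q^k_u$ moves after time $H$ by at most

$$O\Big(\frac1{ad}\int_0^\rho\frac{dv}{a+v/2}\Big)=O\Big(\frac{\log(1+\rho/a)}{ad}\Big).$$

This is $O(a)$ for $\rho\le\exp(a^2d)$, so (a) and (b) stay strict too. The conclusions follow as in the proof of Theorem 1. ∎

**Proof of Proposition 5.** Put $s=W_1$ and $\theta=a+b_0$. The intercept stays zero, and

$$\dot\theta=s(1-\theta s),\qquad \tau\dot w_1=(1-s)\theta\dot\theta,\qquad \tau\dot w_u=-W_u\theta\dot\theta\quad(u\ne1).$$

Points with $\theta s=1$ are equilibria. Hence $\theta s<1$ at all times and $\theta$ increases. It follows that

$$\frac d{dt}\log\frac s{1-s}=\frac{\theta\dot\theta}{\tau^2}\Big(1-s+\sum_{u\ne1}\frac{W_u^2}{1-s}\Big)\le\frac{2\theta\dot\theta}{\tau^2}.$$

Initially $s/(1-s)\le2/(d-1)$. If $s\ge1/2$ at some time, then $\theta<2$, and integration gives $0\le\log\frac2{d-1}+4/\tau^2$. This contradicts the hypothesis on $d$. ∎

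### A.3 Some classic lemmas

We used the following standard facts.

**Lemma 10.**

*(a) If each of $U_1,\dots,U_d$ is an average of $N$ independent centered variables bounded by $B$ in absolute value, then $\mathbb E\max_u|U_u|\le B\sqrt{2\log(2d)/N}$.*

*(b) If $\ell\ge0$ and $\ell''\le1$ on $\mathbb R$, then $(\ell')^2\le2\ell$.*

*(c) If $G$ is differentiable and $\lambda$-strongly convex on a Hilbert space, then $\langle\nabla G(\Theta)-\nabla G(\tilde\Theta),\Theta-\tilde\Theta\rangle\ge\lambda\|\Theta-\tilde\Theta\|^2$.*
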